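# A Hodges–Lehmann Theorem for Projection Correlation in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Label projection correlation needs no moment condition and no tuning parameter. We determine how much efficiency it can lose in return, under shift alternatives. Relative to Gini distance correlation, its Pitman efficiency is bounded below by a positive constant that does not depend on the dimension, the noise distribution, the classes or the level. No symmetry of the noise is assumed, and the efficiency is unbounded above. More generally, we identify all Schoenberg distances, scaled by the median distance, against which such a bound holds: they are exactly those that are Lipschitz at zero and not purely quadratic. In the small-level limit, which governs feature screening, the efficiency relative to Gini distance correlation is at least $2\sqrt2-2\approx0.828$ for all spherical noise in all dimensions. In one dimension we find the exact infimum, which lies between $0.922$ and $0.927$. The lower bounds extend to projection correlation and distance correlation between two random vectors.

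**Keywords**: Projection correlation, Gini distance correlation, Asymptotic relative efficiency, Hodges–Lehmann bound, Feature selection

# 1. Introduction

A robust method is most useful when its robustness costs little. Hodges and Lehmann (1956) showed that the efficiency of the Wilcoxon test relative to the $t$-test is at least $0.864$ under shift alternatives, whatever the noise, and can be arbitrarily large. Chernoff and Savage (1958) obtained the bound $1$ for normal scores.

The same question arises for measures that characterize independence. Distance correlation (Székely et al. 2007) and Gini distance correlation (Dang et al. 2021) require a first moment. Their kernel versions (Gretton et al. 2012; Zhang et al. 2021) require a kernel and a bandwidth. Averaging a rank statistic over projections removes both requirements. Building on Escanciano (2006), this was done by Zhu et al. (2017) for two random vectors, by Kim et al. (2020) for two samples, and by Liu and Shang (2025) for a random vector and a label. In the simulations of Liu and Shang, label projection correlation is close to Gini distance correlation under Gaussian noise and better under Cauchy noise.

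Existing theory does not show that this behaviour is general. Kim et al. (2020) proved that contamination can destroy the power of the energy test but not that of the projection test. They also compared the projection test with mean tests in particular high-dimensional models. Efficiencies of omnibus tests have been computed for given alternatives (Nikitin 1995; Baringhaus and Franz 2010; Baringhaus and Grübel 2026). The known multivariate worst-case bounds compare linear rank statistics with Hotelling's or Wilks' test, for structured noise such as elliptical laws or independent components (Hallin and Paindaveine 2002; Deb et al. 2021; Shi et al. 2021). Deb et al. point out that such bounds are difficult for kernel tests, because the efficiency depends on the level and the power. We know of no bound between two omnibus tests that holds over all noise distributions and all dimensions.

This paper proves such a bound for label projection correlation and characterizes the competitors for which it holds. They include Gini distance correlation and the Gaussian and Laplace kernels with median bandwidth. The main step controls the null covariance operator of projection correlation by two elementary quantities: a truncated second-moment matrix, and the distance of the noise from a sphere. Every non-quadratic competitor is sensitive to both.

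Section 2 defines the efficiency and states the results. Section 3 gives examples, and Section 4 concludes. All proofs are in the Appendix.

# 2. Efficiency of Label Projection Correlation

### *2.1 Motivation*

Let $X\in\mathbb R^p$ and $Y\in\{1,\dots,K\}$, with $K\ge2$ and $\Pr(Y=k)=p_k>0$. Let $g\sim N(0,I_p)$ be an independent direction. Given $g$, write $F_g$ for the c.d.f. of $g^\top X$ and $F_{g,k}$ for its c.d.f. under $Y=k$. The label projection covariance is

$$LPCov(X,Y)=2\pi\sum_{k=1}^Kp_k\,E_g\int(F_{g,k}-F_g)^2\,dF_g. \tag{1}$$

Its normalized version $LPC(X,Y)$ equals $3LPCov(X,Y)/\pi$ when $X$ has a density. The competing measures have the form

$$gCor_\psi(X,Y)=1-\frac{\sum_kp_kE\psi(\|X_1^{(k)}-X_2^{(k)}\|/b)}{E\psi(\|X_1-X_2\|/b)}. \tag{2}$$

Here $X^{(k)}$ is distributed as $X$ given $Y=k$, subscripts denote independent copies, and $b$ is a bandwidth. By Schoenberg (1938), a continuous $\psi$ with $\psi(0)=0$ makes $\psi(\|x-x'\|)$ of negative type in every dimension exactly when

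$$\psi(r)=\psi_0r^2+\int_{(0,\infty)}(1-e^{-\omega^2r^2/2})\,\nu(d\omega), \tag{3}$$

where $\psi_0\ge0$ and $\nu$ is a measure with $\int\min(1,\omega^2)\,\nu(d\omega)<\infty$. We call any such $\psi\not\equiv0$ a *Schoenberg distance*. Gini distance correlation corresponds to $\psi(r)=r$. The Pearson correlation ratio corresponds to $\psi(r)=r^2$. Each measure is estimated by substituting the empirical distribution of $n$ observations.

We compare the estimators in the local shift model

$$X=\sqrt{t/n}\,\theta_Y+\varepsilon,\qquad\sum_kp_k\theta_k=0, \tag{4}$$

where the $\theta_k\in\mathbb R^p$ are not all zero and $\varepsilon\sim P$ is independent of $Y$. We call $P$ *regular* if it satisfies two conditions:

* it has a density $f$ with finite Fisher information, that is, $\sqrt f\in H^1(\mathbb R^p)$;
* $E\psi(\|\varepsilon\|)<\infty$, so that the competitor is defined.

Put $\ell=-\nabla f/f$ and $D=\varepsilon-\varepsilon'$, where $\varepsilon'$ is an independent copy of $\varepsilon$. We take $b$ to be a median of $\|D\|$, which is the population form of the median heuristic. When $\psi$ is a power, $b$ cancels in Eq.(2).

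### *2.2 Relative Efficiency*

Each estimator gives a test of asymptotic level $\alpha$. Let $t_L(\alpha,\beta)$ and $t_\psi(\alpha,\beta)$ be the smallest values of $t$ at which the two tests have limiting power at least $\beta$. For a given small shift, $t$ is proportional to the sample size. The Pitman efficiency of $LPC$ relative to $gCor_\psi$ is therefore

$$\mathrm{eff}_\psi(\alpha,\beta)=t_\psi(\alpha,\beta)/t_L(\alpha,\beta).$$

To compute it, we use the feature maps

$$\Psi_L(x)=I(g^\top x\le s),\qquad\Psi_\psi(x)=\big(\sqrt{2\psi_0}\,x/b,\ e^{i\omega g^\top x/b}-1\big).$$

The first is a function of $(g,s)$, in $L^2$ of the law of $(g,g^\top\varepsilon)$. The second takes values in $\mathbb R^p\oplus L^2(\nu\otimes N(0,I_p))$, viewed as a real Hilbert space. It satisfies $\|\Psi_\psi(x)-\Psi_\psi(x')\|^2=2\psi(\|x-x'\|/b)$.

For either map, define a trace-class operator $A$ on the mean-zero functions in $L^2(P)$, and a symmetric $p\times p$ matrix $M$, by

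$$\langle h,Ah\rangle=\|E[h(\varepsilon)\Psi(\varepsilon)]\|^2,\qquad\theta^\top M\theta=\langle\theta^\top\ell,A\,\theta^\top\ell\rangle. \tag{5}$$

The operator $A$ describes the null fluctuations and the matrix $M$ describes the signal.

***Lemma 1.*** *Under Eq.(4) with regular $P$, a positive constant multiple of $n$ times either estimator converges in distribution to*
$$Q(t)=\|Z+\sqrt t\,\mu\|^2.$$
*Here $Z$ is a centered Gaussian element of a Hilbert space. The nonzero eigenvalues of its covariance $\Sigma$ are those of $A$, each repeated $K-1$ times, and $\|\mu\|^2=\sum_kp_k\theta_k^\top M\theta_k$.*

***Lemma 2.*** *Let $Q(t)$ have this form, with any nonzero $\Sigma$ and $\mu$. Suppose that*
$$0<\alpha\le1/4,\qquad1/2\le\beta\le1-\alpha. \tag{6}$$
*Put $x=\log(1/\alpha)$ and $\Lambda=\|\Sigma\|_{HS}\sqrt x+\|\Sigma\|_{op}\,x$. Then, for an absolute constant $c>0$,*
$$c\Lambda\le t(\alpha,\beta)\|\mu\|^2\le12\Lambda.$$
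*Moreover, $t(\alpha,\beta)\|\mu\|^2\sim2\|\Sigma\|_{op}\,x$ as $\alpha\to0$ with $\beta$ fixed.*

In particular, the small-level efficiency is

$$\mathrm{eff}^{\,0}_\psi=\lim_{\alpha\to0}\mathrm{eff}_\psi(\alpha,\beta)=\frac{\sum_kp_k\theta_k^\top M_L\theta_k}{\sum_kp_k\theta_k^\top M_\psi\theta_k}\cdot\frac{\|A_\psi\|_{op}}{\|A_L\|_{op}}. \tag{7}$$

This is the familiar agreement of limiting Pitman efficiency with local approximate Bahadur efficiency (Wieand 1976; Gregory 1980).

### *2.3 A Dimension-free Lower Bound*

Write $\|\cdot\|_*$ for either the Hilbert–Schmidt norm or the operator norm. Define the concentration index

$$\gamma(P)=\sup_{r>0}\frac br\Pr(\|D\|\le r)\ \ge\ \frac12.$$

The next theorem is the main result.

***Theorem 1.*** *Let $\psi$ be a Schoenberg distance.*

(1) *Suppose that $\nu\ne0$ and $\psi(r)=O(r)$ as $r\to0$. Then there is a constant $c_\psi>0$, depending only on $\psi$, such that*
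$$\mathrm{eff}_\psi(\alpha,\beta)\ \ge\ c_\psi\,\gamma(P)\ \ge\ c_\psi/2$$
*for every dimension $p$, every regular $P$, all $K$, $p_k$ and $\theta_k$, and all $(\alpha,\beta)$ satisfying Eq.(6).*

(2) *If either condition on $\psi$ fails, there is a sequence of regular two-class models along which $\mathrm{eff}_\psi(\alpha,\beta)\to0$, uniformly over Eq.(6).*

The proof rests on the following estimate. Its two terms correspond to the two conditions under which most projections of a distribution are nearly Gaussian (Diaconis and Freedman 1984): no direction dominates, and the mass lies near a sphere.

***Lemma 3.*** *For every $p$ and every law $P$ with a density,*
$$\|A_L\|_*\le11\Big(\big\|E[\varepsilon\varepsilon^\top I(\|\varepsilon\|\le2)]\big\|_*+E\min\{1,(\|\varepsilon\|-1)^2\}\Big). \tag{8}$$

The left side is unchanged by translating or rescaling $\varepsilon$. We may therefore choose the center and radius of the sphere to suit the competitor. This gives the first of the next two comparisons.

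***Lemma 4.*** *Let $P$ be regular. The following hold with positive constants depending only on $\psi$.*

(1) *If $\nu\ne0$, then $\|A_L\|_*\le C\|A_\psi\|_*$.*

(2) *If $\psi(r)=O(r)$ as $r\to0$, then $M_L\succeq c\,\gamma(P)M_\psi$.*

### *2.4 One-dimensional and Spherical Noise*

Write $\mathrm{eff}^{\,0}_G$ for Eq.(7) with $\psi(r)=r$. In two cases its lower bound is close to one. Let $\mathcal B$ be the integral operator on $(0,1)$ with kernel $\min(u,v)-uv$, and put

$$e_*=2\pi^2\sup_{0\ne y\in L^4(0,1)}\frac{\langle y,\mathcal By\rangle}{\|y\|_2^2+\|y\|_4^2}. \tag{9}$$

***Theorem 2.***

(1) *For $p=1$, the infimum of $\mathrm{eff}^{\,0}_G$ over all regular laws equals $e_*$, and $0.922<e_*<0.927$.*

(2) *For every $p$ and every regular spherically symmetric law, $\mathrm{eff}^{\,0}_G\ge2\sqrt2-2>0.828$.*

Part (1) also applies to the MV index of Cui et al. (2015), which is proportional to $LPC$ for a continuous scalar variable.

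### *2.5 Two Numerical Variables*

Now let $Y\in\mathbb R^q$, and let $\tilde g\sim N(0,I_q)$ be a second independent direction. Up to normalization and the convention for ties, the statistic of Zhu et al. (2017) is

$$E_{g,\tilde g}\,\frac1n\sum_{l=1}^n\hat C_l^2,$$

where $\hat C_l$ is the sample covariance, over $i$, of $I(g^\top X_i\le g^\top X_l)$ and $I(\tilde g^\top Y_i\le\tilde g^\top Y_l)$. Its competitor is the squared Hilbert–Schmidt norm of the sample cross-covariance of $\Psi_\psi(X)$ and $\tilde\Psi_\psi(Y)$. Tildes refer to $Y$. This competitor is distance covariance for $\psi(r)=r$, and Gaussian HSIC for $\psi(r)=1-e^{-r^2}$.

Let $P$ and $\tilde P$ be regular. Consider a family of joint laws $\{P_\delta\}$ that is differentiable in quadratic mean at $P_0=P\otimes\tilde P$. Suppose its score is $\ell(x)^\top\Theta\tilde\ell(y)$ with $\Theta\ne0$, plus possibly functions of $x$ alone and of $y$ alone. Gaussian vectors with cross-covariance $\delta\Theta$ are one example. Define efficiency as before, with $\delta=\sqrt{t/n}$.

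***Theorem 3.*** *Let $\psi$ satisfy the conditions of Theorem 1(1). Throughout Eq.(6), the efficiency of projection correlation relative to this competitor is at least $c\,\gamma(P)\gamma(\tilde P)$, where $c>0$ depends only on $\psi$. Relative to distance correlation, the small-level efficiency is at least $(2\sqrt2-2)^2>0.686$ for spherical $P$ and $\tilde P$, and at least $e_*^2>0.85$ when $p=q=1$.*

# 3. Examples

***Example 1. Standard competitors***

Table 1 applies Theorem 1 to the usual choices of $\psi$. Any fixed multiple of the median bandwidth can be absorbed into $\psi$.

**Table 1. Worst-case efficiency of LPC over all dimensions and regular laws.**

| Competitor | $\psi(r)$ | Infimum |
|---|---|---|
| Gini distance correlation, energy test | $r$ | positive |
| Power distances, $1<a<2$ | $r^a$ | positive |
| Gaussian kernel | $1-e^{-r^2}$ | positive |
| Laplace kernel | $1-e^{-r}$ | positive |
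| RKHS-based Gini correlation, Gaussian kernel | $(1-e^{-r^2})^{1/2}$ | positive |
| Power distances, $0<a<1$ | $r^a$ | zero |
| Pearson correlation ratio | $r^2$ | zero |

***Example 2. Unbounded gain***

Fix $p$ and take $P=\frac12N(0,I_p)+\frac12N(0,\delta^2I_p)$. As $\delta\to0$, both $b$ and $\Pr(\|D\|\le\delta)$ stay bounded away from zero. Hence $\gamma(P)\to\infty$. So every competitor in Theorem 1(1) can be arbitrarily less efficient than $LPC$, although it is never more than a fixed factor more efficient.

***Example 3. Group feature selection***

Consider $N$ groups of features with independent noise of law $P$. One group follows Eq.(4), and the others are independent of $Y$. In the proof of Lemma 1, the Gaussian limits of different groups are uncorrelated and hence independent. The active group is therefore ranked first with limiting probability $\Pr\{Q(t)>\max_{j<N}Q_j(0)\}$, where the $Q_j(0)$ are independent copies of $Q(0)$.

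By the proof of Lemma 2, this maximum is $(2+o_P(1))\|\Sigma\|_{op}\log N$. So, as $N\to\infty$, the ratio of the sample sizes needed for a given probability of correct selection tends to Eq.(7). In this limit, $LPC$ needs at most $8.5\%$ more observations than Gini distance correlation for scalar features. For spherical groups of any dimension, it needs at most $21\%$ more.

# 4. Conclusion

Under shifts, label projection correlation is within a constant factor of Gini distance correlation and of the standard median-bandwidth kernels, for all regular noise in all dimensions. The reverse comparison fails for each of them. The two conditions in Theorem 1 describe exactly which Schoenberg distances admit this guarantee.

The results have limitations. The constant $c_\psi$ produced by the proof is small, and the constants near one are established only in the small-level limit, for one-dimensional or spherical noise. The best constant over all laws remains open. The bounds are uniform in $p$, but the sample size tends to infinity first. Finally, as in the theorem of Hodges and Lehmann, the alternatives are of location type.

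# Appendix

***The proof of Lemma 1.*** First let $t=0$. Put
$$\Upsilon(y)=\Big(\frac{I(y=k)-p_k}{\sqrt{p_k}}\Big)_{k\le K},\qquad Z_n=\frac1{\sqrt n}\sum_i\{\Psi(X_i)-E\Psi(\varepsilon)\}\otimes\Upsilon(Y_i).$$
We claim that $n$ times either estimator is a positive constant times $\|Z_n\|^2$, up to $o_P(1)$. Both denominators converge to positive constants. The sample numerator of $gCor_\psi$ is $\sum_k\hat p_k\|\bar\Psi_k-\bar\Psi\|^2$, where the bars denote class and overall averages. For this statistic the claim follows from the central limit theorem in Hilbert space.

For $LPC$, we have $\widehat{LPCov}_n/(2\pi)=\sum_k\hat p_k^{-1}n^{-1}\sum_lE_g\hat C_{kl}^2$. Here $\hat C_{kl}$ is the sample covariance of $I(g^\top X_i\le g^\top X_l)$ and $I(Y_i=k)$. Centering these indicators at their population means changes $\hat C_{kl}$ by a product of two averages, whose mean square is $O(n^{-2})$. With $\xi_{il}=I(g^\top X_i\le g^\top X_l)-F_g(g^\top X_l)$, it follows that
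$$\frac n{2\pi}\widehat{LPCov}_n=\frac1{n^2}\sum_{i,j,l}\Upsilon(Y_i)^\top\Upsilon(Y_j)\,E_g[\xi_{il}\xi_{jl}]+o_P(1).$$

This bounded kernel has mean zero in each of its first two arguments. Integrating out its third argument turns the normalized sum into $\|Z_n\|^2$. The difference between the two kernels has mean zero in all three arguments. In the second moment of its triple sum, only the $O(n^3)$ terms in which every index is repeated survive. The error is thus $O_P(n^{-1/2})$, which proves the claim.

Now $Z_n$ converges to a Gaussian element with covariance $\mathrm{Cov}(\Psi)\otimes\mathrm{Cov}(\Upsilon)$. The first factor has the same nonzero eigenvalues as $A$, and the second is a projection of rank $K-1$.

Model (4) is differentiable in quadratic mean, with score $\theta_Y^\top\ell(X)$. By contiguity the claim holds for every $t$. By Le Cam's third lemma, the limit of $Z_n$ is shifted by $\sqrt t\mu$, where the $k$th component of $\mu$ is $\sqrt{p_k}\,E[\Psi(\varepsilon)\,\theta_k^\top\ell(\varepsilon)]$. □

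***The proof of Lemma 2.*** Write $Q(0)=\sum_j\lambda_jN_j^2$, with $\lambda_1\ge\lambda_2\ge\cdots$ and independent standard normal $N_j$. Let $q$ be its upper $\alpha$-quantile, and put $s=t\|\mu\|^2$.

*Upper bound.* Lemma 1 of Laurent and Massart (2000) states that $\Pr\{Q(0)\ge\operatorname{tr}\Sigma+2\Lambda\}\le e^{-x}$. Hence $q\le\operatorname{tr}\Sigma+2\Lambda$. For $v\ge0$,
$$\log Ee^{-v(\sqrt\lambda N_1+a)^2}=-\tfrac12\log(1+2v\lambda)-\frac{va^2}{1+2v\lambda}\le-v(\lambda+a^2)+v^2(\lambda^2+2\lambda a^2).$$
Sum over coordinates and apply Chernoff's bound. With probability at least $1-\alpha$,
$$Q(t)>\operatorname{tr}\Sigma+s-2\sqrt{(\|\Sigma\|_{HS}^2+2\lambda_1s)x}\ \ge\ \operatorname{tr}\Sigma+s/2-4\Lambda.$$
So $s=12\Lambda$ gives power at least $1-\alpha$.

*Lower bound.* Let $q_0$ be the upper $0.4$-quantile of $Q(0)$. We first show that $q-q_0\ge c\Lambda$. For weights $a_j\ge0$ with sum one,
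$$\Pr\Big(\sum_ja_jN_j^2\le\delta\Big)\le e^{1/2}\prod_j(1+a_j/\delta)^{-1/2}\le\sqrt{e\delta}.$$
Take $\delta=1/1100$, so that this is below $0.05$. Then, for bounded $w_j\ge0$,
$$\Pr\Big(\sum_j\lambda_j(1+w_j)N_j^2>q_0+\delta\sum_j\lambda_jw_j\Big)\ge0.35.$$

The Kullback–Leibler divergence of the law of $(\sqrt{1+w_j}\,N_j)$ from that of $(N_j)$ is at most $\sum_j\min(w_j,w_j^2)$. On the other hand, suppose an event has probability at least $0.35$ under the first law and $\alpha\le1/4$ under the second. Then the divergence is at least $c_1x$, for an absolute $c_1>0$. Applying this to the rejection event gives
$$\sum_j\min(w_j,w_j^2)<c_1x\quad\Longrightarrow\quad q-q_0>\delta\sum_j\lambda_jw_j.$$
The two choices $w_j=\lambda_j\sqrt{c_1x/2}/\|\Sigma\|_{HS}$ and $w=(c_1x/2,0,0,\dots)$ yield $q-q_0\ge c\Lambda$.

The variable $Q(t)-Q(0)$ is normal, with mean $s$ and variance at most $4\lambda_1s\le4\Lambda s$. If the power is at least $1/2$, this variable exceeds $q-q_0$ with probability at least $0.1$. Hence $c\Lambda\le s+3\sqrt{\Lambda s}$, and $s\ge c'\Lambda$.

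*Small levels.* The upper bound on $q$ and the inequality $Q(0)\ge\lambda_1N_1^2$ give $q\sim2\lambda_1x$. The last assertion follows because $|\sqrt{Q(t)}-\sqrt s|\le\|Z\|$. □

***The proof of Lemma 3.*** Let $\tau$ be the bracket in Eq.(8). For $z\in\mathbb R^p$, define $A_z$ by Eq.(5) with the feature $\chi_x(g)=I(g^\top(x-z)\le0)$. Then $A_L=\int A_z\,dP(z)$, so it suffices to prove $\|A_z\|_*\le11\tau$ for every $z$.

Rotate so that $z=(-\rho,0,\dots,0)$, and write $x=(x_1,x_\perp)$. Put
$$d(x)=\min\big\{1,\ |x_1|+\big|\|x\|-1\big|\big\}.$$
Separating the cases $\|x\|\le2$ and $\|x\|>2$ gives $Ed(\varepsilon)^2\le2\tau$. Call $x$ *good* if $d(x)\le1/2$. A good point satisfies $\|x\|\le2$ and $|\|x_\perp\|-1|\le d(x)$. By Markov's inequality, $\varepsilon$ fails to be good with probability at most $8\tau$.

Let $\bar\chi_x=E[\chi_x\mid g_1]$. By orthogonality, $A_z=A'+A''$, where $A'$ has feature $\bar\chi_x$ and $A''$ has feature $\chi_x-\bar\chi_x$.

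*The operator $A'$.* Let $\Phi$ be the standard normal c.d.f. For good $x$, we have $\bar\chi_x=\Phi(-yg_1)$ with $y=(x_1+\rho)/\|x_\perp\|$. Moreover,
$$\|\partial_y\Phi(-yg_1)\|_{L^2}^2=\frac{(1+2y^2)^{-3/2}}{2\pi}\le\frac1{2\pi(1+y^2)}.$$
The function $\operatorname{arsinh}y$ is $1$-Lipschitz in $y$, and also in $\log|y|$ on each half-line. Therefore
$$\|\bar\chi_x-\Phi(-\rho g_1)\|_{L^2}\le\frac{|\operatorname{arsinh}y-\operatorname{arsinh}\rho|}{\sqrt{2\pi}}\le\frac{|x_1|+\big|\log\|x_\perp\|\big|}{\sqrt{2\pi}}\le2d(x).$$
For all other $x$, the left side is at most $1\le2d(x)$. The trace of $A'$ is the total variance of $\bar\chi_\varepsilon$, so
$$\|A'\|_*\le\operatorname{tr}A'\le4Ed(\varepsilon)^2\le8\tau.$$

*The operator $A''$.* Put $v_x=x_\perp/\|x_\perp\|$. Given $g_1$, expand in orthonormal Hermite polynomials:
$$\chi_x-\bar\chi_x=\sum_{k\ge1}c_k(x,g_1)H_k(g_\perp^\top v_x).$$
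When $x_\perp=0$, take $v_x=0$ and $c_k=0$. The inner product of two such features is $v_x^\top v_{x'}\,W(x,x')$, where
$$W(x,x')=\sum_{k\ge1}E[c_k(x,g_1)c_k(x',g_1)]\,(v_x^\top v_{x'})^{k-1}.$$
The kernel $W$ is positive semidefinite, and $W(x,x)=E\operatorname{Var}(\chi_x\mid g_1)\le1/4$.

Let $V=E[v_\varepsilon v_\varepsilon^\top]$. Since $|W|\le1/4$ and $E(v_\varepsilon^\top v_{\varepsilon'})^2=\|V\|_{HS}^2$, we get $\|A''\|_{HS}\le\|V\|_{HS}/4$. Writing $W(x,x')=\sum_jw_j(x)w_j(x')$, we also get
$$\langle h,A''h\rangle=\sum_j\|E[h(\varepsilon)w_j(\varepsilon)v_\varepsilon]\|^2\le\|V\|_{op}\sum_jE[h^2w_j^2]\le\tfrac14\|V\|_{op}\,Eh^2.$$
Thus $\|A''\|_*\le\|V\|_*/4$ for both norms. Finally,
$$v_xv_x^\top\preceq4x_\perp x_\perp^\top I(\|x\|\le2)+v_xv_x^\top I(x\text{ is not good}),$$
so $\|V\|_*\le4\tau+8\tau$. Altogether, $\|A_z\|_*\le8\tau+3\tau$. □

***The proof of Lemma 4.*** Rescale so that $b=1$, and hence $\Pr(\|D\|\le1)=1/2$. All constants below depend only on $\psi$.

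(1) Choose a compact interval $\mathcal I\subset(0,\infty)$ with $\nu(\mathcal I)>0$. Let $\bar\nu$ be the normalized restriction of $\nu$ to $\mathcal I$, and put
$$\kappa(r)=\int e^{-\omega^2r^2/2}\,\bar\nu(d\omega).$$
This function decreases strictly from $1$ to $0$. The map $z\mapsto E\kappa(\|\varepsilon-z\|)$ is smooth and positive, and it vanishes at infinity. Translate $\varepsilon$ so that its maximum is attained at $z=0$.

Averaging over $z\sim P$ shows that the maximum is at least $E\kappa(\|D\|)\ge\kappa(1)/2$. Also, $\Pr(\|\varepsilon\|\le1/2)^2\le\Pr(\|D\|\le1)=1/2$, so $\Pr(\|\varepsilon\|>1/2)>1/4$. Hence
$$\tfrac12\kappa(1)\le E\kappa(\|\varepsilon\|)\le1-\tfrac14\{1-\kappa(1/2)\}.$$
It follows that $E\kappa(\|\varepsilon\|)=\kappa(m)$ for some radius $m\in[c,C]$. Define
$$U_0=\kappa(\|\varepsilon\|)-\kappa(m),\qquad U=\kappa'(\|\varepsilon\|)\,\varepsilon/\|\varepsilon\|.$$
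Then $EU_0=0$ by the choice of $m$, and $EU=0$ by the choice of the origin.

For mean-zero $h$, let $\hat h=E_\varepsilon[h(\varepsilon)e^{i\omega g^\top\varepsilon}]$. Since $\kappa(\|x\|)=\int E_ge^{i\omega g^\top x}\,d\bar\nu$, we have
$$E[hU_0]=\int E_g\hat h\,d\bar\nu,\qquad E[hU]=\int i\omega\,E_g[g\hat h]\,d\bar\nu.$$
The functions $1,g_1,\dots,g_p$ are orthonormal. Bessel's inequality therefore gives
$$(E[hU_0])^2+\|E[hU]\|^2\le C\int E_g|\hat h|^2\,d\bar\nu\le C\langle h,A_\psi h\rangle.$$
The form $h\mapsto\|E[hU]\|^2$ has the same nonzero eigenvalues as $E[UU^\top]$, and likewise for $U_0$. So
$$EU_0^2+\|E[UU^\top]\|_*\le C\|A_\psi\|_*.$$

Because $m\in[c,C]$, we have $|\kappa(r)-\kappa(m)|\ge c\min\{1,|r/m-1|\}$ for all $r$. We also have $|\kappa'(r)|/r\ge c$ for $r\le2m$. Lemma 3 applied to $\varepsilon/m$ now proves (1).

(2) Fix a unit vector $\theta$. Let $f_g$ be the density of $g^\top\varepsilon$, and let $\hat f$ be the characteristic function of $\varepsilon$. Integration by parts in Eq.(5) gives
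$$\theta^\top M_L\theta=E_g\Big[(g^\top\theta)^2\int f_g^3\Big],\qquad\theta^\top M_\psi\theta=2\psi_0+\int\omega^2\sigma(\omega)\,\nu(d\omega), \tag{10}$$
where $\sigma(\omega)=E_g[(g^\top\theta)^2|\hat f(\omega g)|^2]\in(0,1]$.

Put $S=\int_0^\infty\sigma(\omega)\,d\omega$. By Plancherel's identity, $S=\pi E_g[(g^\top\theta)^2\int f_g^2]$. Two applications of the Cauchy–Schwarz inequality give
$$\theta^\top M_L\theta\ge S^2/\pi^2. \tag{11}$$
In particular, $S$ is finite.

Rotate so that $\theta$ is the first coordinate vector, and write $D=(D_1,D_\perp)$. Gaussian integration gives
$$\sigma(\omega)=E\big[(1-\omega^2D_1^2)e^{-\omega^2\|D\|^2/2}\big]=\frac d{d\omega}\Big\{\omega Ee^{-\omega^2\|D\|^2/2}\Big\}+\sigma_\perp(\omega),$$
where $\sigma_\perp(\omega)=E[\omega^2\|D_\perp\|^2e^{-\omega^2\|D\|^2/2}]\ge0$. Integrating over $(0,1/r)$ and varying $r$, we obtain
$$S\ge e^{-1/2}\gamma(P),\qquad S\ge\int_0^\infty\sigma_\perp(\omega)\,d\omega. \tag{12}$$

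The measure $\nu$ may be singular, so we next bound $\sigma$ pointwise by a local average. Let $\omega\le w\le2\omega$, and let $\varphi$ be the standard normal density. For all $u$, we have $\omega^{-3}u^2\varphi(u/\omega)\le8w^{-3}u^2\varphi(u/w)$. Using this in the first coordinate gives
$$\sigma(\omega)\le8E_g\big[g_1^2|\hat f(wg_1,\omega g_\perp)|^2\big]=8E\big[(1-w^2D_1^2)e^{-w^2D_1^2/2}e^{-\omega^2\|D_\perp\|^2/2}\big].$$
Furthermore,
$$0\le e^{-\omega^2\|D_\perp\|^2/2}-e^{-w^2\|D_\perp\|^2/2}\le\tfrac12w^2\|D_\perp\|^2e^{-w^2\|D_\perp\|^2/8}.$$
Since $1-w^2D_1^2\le1$, it follows that
$$\sigma(\omega)\le8\sigma(w)+16\sigma_\perp(w/2)=:\Xi(w).$$
By Eq.(12), $\int_0^\infty\Xi\le40S$.

For $w\ge1$, the assumption on $\psi$ gives $w\,\nu([w/2,w])\le Cw\,\psi(2/w)\le C$. Average the bound on $\sigma(\omega)$ over $w\in[\omega,2\omega]$ and apply Fubini's theorem:
$$\int_{[1,\infty)}\omega^2\sigma(\omega)\,\nu(d\omega)\le\int_1^\infty\Xi(w)\,w\,\nu([w/2,w])\,dw\le CS.$$
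The remaining part of $\theta^\top M_\psi\theta$ is at most $C$, because $\sigma\le1$. As $S\ge e^{-1/2}/2$, we conclude that $\theta^\top M_\psi\theta\le CS$. Together with Eq.(11) and Eq.(12), this proves (2). □

***The proof of Theorem 1.*** (1) By Lemmas 1 and 2,
$$\mathrm{eff}_\psi(\alpha,\beta)\ge c\,\frac{\|\mu_L\|^2}{\|\mu_\psi\|^2}\cdot\frac{\|A_\psi\|_{HS}\sqrt{(K-1)x}+\|A_\psi\|_{op}\,x}{\|A_L\|_{HS}\sqrt{(K-1)x}+\|A_L\|_{op}\,x}.$$
Lemma 4 bounds the first ratio below by $c\gamma(P)$ and the second by $1/C$.

(2) For $K=2$, the same lemmas give
$$\mathrm{eff}_\psi(\alpha,\beta)\le C\,\frac{\|\mu_L\|^2}{\|\mu_\psi\|^2}\cdot\frac{\|A_\psi\|_{HS}}{\|A_L\|_{op}}. \tag{13}$$

Suppose first that $\nu=0$. Take $\varepsilon=R\zeta$, where $\zeta\sim N(0,I_p)$ and $R$ is independent and uniform on $\{1,2\}$. Then $M_\psi/\|A_\psi\|_{HS}=2I_p/(5\sqrt p)$. By Eq.(10), $M_L=p^{-1}(\int f_1^3)I_p$, where the density $f_1$ of the first coordinate does not depend on $p$.

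The function $h=E[2R-3\mid\varepsilon]$ has mean zero and norm at most one. For every unit vector $a$, it satisfies
$$E[h\,I(a^\top\varepsilon\le s)]=\tfrac12\{\Phi(s/2)-\Phi(s)\}.$$
Hence $\|A_L\|_{op}\ge c$, and the right side of Eq.(13) is $O(p^{-1/2})$.

Suppose next that $\psi(r)/r$ is unbounded as $r\to0$. Then $N\nu([N,2N])\to\infty$ along some sequence $N\to\infty$. Otherwise a dyadic decomposition would give
$$\psi(r)\le Cr^2+C\sum_{j\ge0}2^{-j}\min(1,4^jr^2)=O(r).$$

Take $p=1$ and $f(u)=\varphi(u)(1+\frac12\sin Nu)$. Since $\varphi/2\le f\le3\varphi/2$, the median $b$ stays between two positive constants. The quantities $M_L=\int f^3$ and $\|A_\psi\|_{HS}\le E\psi(|D|/b)$ stay bounded. Also, $\|A_L\|_{op}=\pi^{-2}$, as shown in the next proof.

For large $N$, we have $|\hat f|\ge c$ on $[N-1,N+1]$. Hence $E[g^2|\hat f(\omega g/b)|^2]\ge c/N$ for $\omega\in[N,2N]$. By Eq.(10), $M_\psi\ge cN\nu([N,2N])\to\infty$, so the right side of Eq.(13) tends to zero. □

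***The proof of Theorem 2.*** Let $a$ be uniform on the unit sphere if $p\ge2$, and let $a=1$ if $p=1$. In both parts, $a^\top\varepsilon$ has a c.d.f. $F$ and a density $f_1$ that do not depend on $a$. Put
$$J(u)=f_1(F^{-1}(u)),\qquad G_h(a,s)=E[h(\varepsilon)I(a^\top\varepsilon\le s)].$$
The feature $I(a^\top x\le s)-I(0\le s)$ in $L^2(da\,ds)$ has squared distances proportional to $\|x-x'\|$. It may therefore replace $\Psi_\psi$, and Eq.(7) becomes
$$\mathrm{eff}^{\,0}_G=\frac{\int_0^1J^2}{\int_0^1J}\cdot\frac{\lambda_G}{\lambda_L},\qquad\lambda_G=\sup_hE_a\int G_h^2\,ds,\qquad\lambda_L=\sup_hE_a\int G_h^2\,dF. \tag{14}$$
The suprema are over mean-zero $h$ of norm one. We shall use Buzano's inequality: for $w\in L^2(0,1)$,
$$\int J\int wJ\le\frac12\Big(\int w+\|w\|_2\Big)\int J^2. \tag{15}$$
It follows by computing the largest eigenvalue of $\frac12(1\otimes w+w\otimes1)$.

(1) The function $u\mapsto G_h(1,F^{-1}(u))$ vanishes at $0$ and $1$, and its derivative is $h\circ F^{-1}$. Wirtinger's inequality and its equality case give $\lambda_L=\pi^{-2}$.

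For $0\ne y\in L^4$, take $h=(\mathcal By)'\circ F$. Then $Eh=0$, $Eh^2=\langle y,\mathcal By\rangle$ and $G_h=(\mathcal By)\circ F$. By the Cauchy–Schwarz inequality,
$$\langle y,\mathcal By\rangle^2\le\int y^2J\int\frac{(\mathcal By)^2}J\le\lambda_G\,\langle y,\mathcal By\rangle\int y^2J.$$
Eq.(14) and Eq.(15) with $w=y^2$ now give $\mathrm{eff}^{\,0}_G\ge e_*$.

For sharpness, suppose that $y>0$ on $(0,1)$ and that $J=\mathcal By/y$ extends to a positive $C^1$ function on $[0,1]$. Consider the law whose quantile function has derivative $1/J$. For this law, $\lambda_G=\|J^{-1/2}\mathcal BJ^{-1/2}\|_{op}$. This operator has a positive kernel and the positive eigenfunction $J^{1/2}y$, with eigenvalue one. Hence $\lambda_G=1$, and the expression in Eq.(14) equals
$$\pi^2\int J^2\Big/\int J. \tag{16}$$

This value is approached by regular laws. Indeed, $J_\delta=J\min\{1,u/\delta,(1-u)/\delta\}$ gives exponential tails and Fisher information $\int(J_\delta')^2<\infty$. The resulting change in $\lambda_G$ is at most the trace $\int u(1-u)(J_\delta^{-1}-J^{-1})\,du$, which tends to zero.

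The supremum in Eq.(9) is attained, because $\mathcal B$ is compact and the denominator is coercive and weakly lower semicontinuous on $L^4$. We may take the maximizer $y$ to be nonnegative. Its Euler–Lagrange equation is
$$\mathcal By=Jy,\qquad J=\frac{e_*}{2\pi^2}\Big(1+\frac{y^2}{\|y\|_4^2}\Big).$$
This equation shows that $y$ is $C^1$ on $[0,1]$ and positive in the interior. For this $J$, Eq.(16) equals $e_*$. So the infimum is $e_*$.

For the numerical bounds, take $y=1-s^4$ with $s=2u-1$. Eq.(9) gives
$$e_*\ge2\pi^2\,\frac{404/5775}{32/45+\sqrt{2048/3315}}>0.922.$$
Here $\mathcal By/y=\{14/(1+s^2)-s^2\}/120$, so Eq.(16) gives
$$e_*\le\pi^2\,\frac{63\pi/2+106/5}{420\pi-40}<0.927.$$

(2) By part (1), we may assume $p\ge2$. We first show that a certain shape of the top eigenfunction suffices, and then establish that shape.

*Step 1: a sufficient condition.* Let $h$ attain $\lambda_L$. Suppose that $E_aG_h(a,F^{-1}(u))^2$ is proportional to a function $w(u)$ with
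$$V^2\le w\le1, \tag{17}$$
where $V=V(u)$ is uniform on $(0,1)$ when $u$ is. Then
$$w^2\le V^4+(w-V^2)(1+V^2)\le V^4+\tfrac32(w-V^2)+(V^2-\tfrac12)_+(1-V^2).$$
The last term is at most $1/16$, and it vanishes outside a set of measure less than $0.3$. With $\Delta=\int w-1/3$, this gives
$$\int w^2\le\tfrac7{32}+\tfrac32\Delta=2\big(\tfrac13+\Delta\big)^2-2\big(\Delta-\tfrac1{24}\big)^2\le2\Big(\int w\Big)^2.$$
Using the same $h$ in $\lambda_G$, we get $\lambda_G/\lambda_L\ge\int(w/J)/\int w\ge\int w/\int wJ$. By Eq.(14) and Eq.(15),
$$\mathrm{eff}^{\,0}_G\ge\frac{2\int w}{\int w+\|w\|_2}\ge\frac2{1+\sqrt2}=2\sqrt2-2.$$

*Step 2: spherical harmonics.* Write $\varepsilon=R\xi$, with $\xi$ uniform on the sphere and independent of $R$. Let $P_{k,p}$ be the Gegenbauer polynomial of degree $k$ for dimension $p$, normalized by $P_{k,p}(1)=1$. We use the following standard facts (Atkinson and Han 2012, Chapter 2). On $[-1,1]$, we have $|P_{k,p}|\le1$, and
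$$P_{k,p}'=\frac{k(k+p-2)}{p-1}P_{k-1,p+2},\qquad\big\{(1-s^2)^{\frac{p-1}2}P_{k,p}'\big\}'=-k(k+p-2)(1-s^2)^{\frac{p-3}2}P_{k,p}.$$
For $k\ge1$, put $\phi_k(s)=E[P_{k,p}(\xi_1)I(\xi_1>s)]$, which vanishes outside $[-1,1]$. The two identities give $\phi_k=\phi_1P_{k-1,p+2}$. Hence $|\phi_k|\le\phi_1$.

Let $H$ be a spherical harmonic of degree $k\ge1$ with $EH(\xi)^2=1$, and let $h=\eta(R)H(\xi)$. The Funk–Hecke formula gives
$$G_h(a,s)=-H(a)\,E[\eta(R)\phi_k(s/R)].$$
For radial $h$, the function $G_h$ does not depend on $a$. So $A_L$ is block diagonal in an orthonormal basis of harmonics. Since $|\phi_k|\le\phi_1$, the value $\lambda_L$ is attained either in degree one with $\eta\ge0$, or in degree zero.

*Step 3: degree one.* Put $\Gamma(s)=E[\eta(R)\phi_1(s/R)]\ge0$. The function
$$\phi_1(s)=\tfrac12E[|\xi_1|\,I(|\xi_1|>|s|)]$$
is nonincreasing in $|s|$. The eigenvalue equation $\lambda_L\eta(r)=\int\phi_1(s/r)\Gamma(s)\,dF(s)$ therefore shows that $\eta$ is nondecreasing.

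Two nondecreasing functions of one variable have nonnegative covariance. Applying this first to $|\xi_1|$ and then to $R$ gives
$$\Gamma(0)\Pr(R|\xi_1|>|s|)\le\Gamma(s)\le\Gamma(0). \tag{18}$$
The quantity $V_0=\Pr(R|\xi_1|>|s|)$ is uniform when $s\sim F$. So Eq.(17) holds with $w=\Gamma^2/\Gamma(0)^2$.

*Step 4: degree zero, $p\ge3$.* Now $h=\eta(R)$, and $|G_h|=|\Gamma|/2$ with $\Gamma(s)=E[\eta(R)I(R|\xi_1|>|s|)]$. Up to an additive constant, $A_L$ maps $\eta$ to
$$r\mapsto\tfrac14\int\Pr(r|\xi_1|>|s|)\,\Gamma(s)\,dF(s).$$
If $\eta$ is nondecreasing with mean zero, then $\Gamma\ge0$, so its image is also nondecreasing. Such functions form a closed cone whose span is dense in the radial block. Some element of the cone therefore has a nonzero projection on the top eigenspace. By power iteration, that projection lies in the cone. We may thus take $\eta$ to be nondecreasing.

Given $R|\xi_1|=s$, the law of $R$ is reweighted by a factor proportional to
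$$r^{2-p}(r^2-s^2)^{(p-3)/2}I(r>s).$$
This family has a monotone likelihood ratio. Hence $E[\eta(R)\mid R|\xi_1|=s]$ is nondecreasing in $s$. This conditional mean is the derivative of $\Gamma$ with respect to $V_0$, and $V_0$ decreases in $s$. So $\Gamma$ is a concave function of $V_0$ that vanishes at $0$ and $1$.

Consequently, $\Gamma/\max\Gamma$ lies above a tent function of $V_0$ of height one. Such a tent function is again uniform on $(0,1)$, so Eq.(17) holds.

*Step 5: degree zero, $p=2$.* For radial $h$ of norm one, $u\mapsto G_h(a,F^{-1}(u))$ vanishes at $0$, $1/2$ and $1$. Its derivative is a conditional expectation of $h$, so it has norm at most one. Wirtinger's inequality bounds the radial block by $1/(4\pi^2)$.

In degree one, Eq.(18) also holds for $\eta=1$, with $\Gamma(0)=\phi_1(0)=1/\pi$. This gives $\lambda_L\ge1/(3\pi^2)$. So the maximum is attained in degree one, and Step 3 applies. □

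***The proof of Theorem 3.*** Repeat the proof of Lemma 1 with the centered feature $\tilde\Psi(Y)$ in place of $\Upsilon(Y)$. For projection correlation, the kernel of order three becomes $E_{g,\tilde g}[\xi_{il}\xi_{jl}\tilde\xi_{il}\tilde\xi_{jl}]$. It is bounded and has mean zero in its first two arguments, so the same reduction applies.

The parts of the score that depend on one variable alone do not contribute to $\mu$. Hence, for either statistic,
$$\|\Sigma\|_*=\|A\|_*\|\tilde A\|_*,\qquad\|\mu\|^2=\operatorname{tr}(M\Theta\tilde M\Theta^\top).$$
This trace is monotone in each of the positive semidefinite matrices $M$ and $\tilde M$. Lemma 2, together with Lemma 4 for both $P$ and $\tilde P$, gives the first assertion.

For spherical or one-dimensional laws, $M$ and $\tilde M$ are multiples of the identity. The small-level efficiency is then the product of the two marginal values of $\mathrm{eff}^{\,0}_G$, and Theorem 2 gives the stated constants. □
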